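# Super-Halley method as two Newton steps: a short proof of semilocal convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gutiérrez and Hernández on the Super-Halley method in Banach spaces. The hypotheses are theirs: an invertible derivative at the starting point, a Lipschitz second derivative, a majorizing polynomial with two positive roots, and a suitable ball inside the domain. One lemma on a Newton step for a quadratic operator, used twice per iteration, gives existence, uniqueness, error bounds and the orders of convergence. The case of a double root is included.

*Keywords:* Super-Halley method; Semilocal convergence; Majorizing sequence; Quadratic Taylor polynomial

## 1. Introduction

Theorems of Kantorovich type locate a solution of an equation $F(x)=0$ by comparing an iteration in a Banach space with a real one [9]. For Newton's method the comparison is easy. For methods that involve $F''$ it is more laborious, because a complicated iteration function has to be manipulated several times. An example is the Super-Halley method

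$$x_{n+1}=x_n-\Big[I+\tfrac12L_F(x_n)\big(I-L_F(x_n)\big)^{-1}\Big]F'(x_n)^{-1}F(x_n),\tag{1}$$

where $L_F(x)h=F'(x)^{-1}F''(x)\big(F'(x)^{-1}F(x),h\big)$.

Gutiérrez and Hernández [8, Theorem 3.5] studied (1) when $F'(x_0)$ is invertible, $F''$ is Lipschitz, an associated polynomial $p$ of degree at most three has positive roots $r_1\le r_2$, and the domain contains a certain ball centred at $x_1$. They proved that the iterates converge to a solution and gave a region where it is unique. If $r_1<r_2$, the order is at least three, and at least four when $F''$ is constant. If $r_1=r_2$, the convergence is at least linear.

Their proof begins with a study of the scalar iteration, based on the derivatives of the iteration function, Altman's bound $L_p\le1/2$ [1] and a theorem of Gander [4]. It continues with two operator computations, one for $F(x_{n+1})$ and one for the error, and with formulas in the roots of $p$. For uniqueness it refers to Yamamoto [13]. Related results by majorizing sequences are in Refs. [2,6], and results by recurrence relations, under other conditions, are in Refs. [7,11]. Ferreira and Svaiter [3] simplified the majorant argument for Newton's method, and Ling and Xu [10] adapted their approach to Halley's method when the majorant has a simple root. That adaptation still needs Altman's bound, the derivative of the iteration function and two separate operator identities.

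In this paper we prove the whole theorem without those tools. We use formula (1) only once, to check that it consists of two Newton steps for the quadratic Taylor polynomial of $F$ at $x_n$. We then write one identity for one such step. Evaluated at the new point it bounds the residual, and evaluated at a solution it bounds the error. Its scalar version, evaluated and differentiated at $r_1$, replaces the entire study of the real sequence. The only analytic tools are Taylor's formula and the Neumann series.

The description of (1) by two Newton steps is known. It is Theorem 2.7 of Ref. [8] for real quadratic polynomials, and for systems it occurs in work of Steihaug and his coauthors (Refs. [5,12], which we cite from memory). The induction on the residual and the pattern of the uniqueness argument are those used for Newton's method in Ref. [3], and the comparison of error ratios follows Refs. [8,13]. Our contribution is to carry out the majorization on the inner Newton step, where all these arguments reduce to the same identity.

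## 2. Two Newton steps for scalar equations

Let $a,b,k\ge0$, and suppose that

$$p(t)=\frac k6t^3+\frac b2t^2-t+a\tag{2}$$

has two positive roots $r_1\le r_2$, counted with multiplicity. We write

$$r=r_1,\qquad m=-p'(r),\qquad M=p''(r).$$

Necessarily $b+k>0$, so $p$ is strictly convex on $[0,\infty)$. Hence $p>0$ on $[0,r)$ and $p<0$ on $(r_1,r_2)$. Also, $m>0$ if $r_1<r_2$, and $m=0$ if $r_1=r_2$.

Given $t\in[0,r)$, let $q$ be the quadratic Taylor polynomial of $p$ at $t$, and let $c=p''(t)=b+kt$. Thus

$$p(v)=q(v)+\frac k6(v-t)^3.\tag{3}$$

The first lemma describes one Newton step for $q$.

**Lemma 2.1.** *Let $0\le t\le s<r$ and $\alpha=-q'(s)$. Then*

$$\alpha=m+c(r-s)+\frac k2(r-t)^2>0.\tag{4}$$

*The Newton iterate $s^+=s+q(s)/\alpha$ satisfies $q(s^+)=\frac c2(s^+-s)^2$ and*

$$\alpha(r-s^+)=\frac c2(r-s)^2+\frac k6(r-t)^3>0.\tag{5}$$

**Proof.** We have $q(v)=q(s)-\alpha(v-s)+\frac c2(v-s)^2$, which gives the value of $q(s^+)$. Insert this expression in (3). Differentiation at $v=r$ gives (4), and evaluation at $v=r$ gives (5). Both quantities are positive because $c+k>0$. □

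Dividing (5) by (4), we see that $r-s^+$ is a weighted mean of the numbers

$$0,\qquad \frac{r-s}2,\qquad \frac{r-t}3,$$

whose weights are the three terms of (4).

Starting from $t_0=0$, we define $s_n=t_n^+$ and $t_{n+1}=s_n^+$, both steps being taken for the Taylor polynomial at $t=t_n$.

**Corollary 2.2.** *These sequences are well defined, and*

$$t_n<s_n\le t_{n+1}<r,\qquad r-t_{n+1}\le\frac{r-t_n}3.\tag{6}$$

*In particular, $t_n\to r$.*

**Proof.** Let $0\le t_n<r$. Since $q(t_n)=p(t_n)>0$, the first step gives $s_n>t_n$, and the weighted mean gives $0<r-s_n\le(r-t_n)/2$. Since $q(s_n)\ge0$, the second step gives $t_{n+1}\ge s_n$ and $0<r-t_{n+1}\le\max\{(r-t_n)/4,(r-t_n)/3\}$. □

## 3. Two Newton steps in Banach spaces

Let $X,Y$ be Banach spaces, $\Omega_0\subseteq X$ an open convex set, $x_0\in\Omega_0$, and $F:\Omega_0\to Y$ twice Fréchet differentiable. We write $B(x,\rho)$ for an open ball. The conditions of Ref. [8], assumed throughout this section, are:

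(i) $F'(x_0)$ has a bounded inverse $\Gamma_0$.

(ii) $\|\Gamma_0(F''(x)-F''(y))\|\le k\|x-y\|$ for $x,y\in\Omega_0$.

(iii) $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.

(iv) The polynomial (2) has two positive roots $r_1\le r_2$.

Replacing $F$ by $\Gamma_0F$ changes neither the zeros nor the iteration (1). So we may suppose that $Y=X$ and $F'(x_0)=I$.

Given $x\in\Omega_0$, we define on the whole of $X$

$$Q(y)=F(x)+F'(x)(y-x)+\tfrac12F''(x)(y-x)^2.$$

As $F''(x)$ is symmetric, $Q'(w)=F'(x)+F''(x)(w-x,\cdot)$. When this operator is invertible we put $w^+=w-Q'(w)^{-1}Q(w)$. By (ii) and Taylor's formula with integral remainder,

$$\|F(y)-Q(y)\|\le k\|y-x\|^3\int_0^1\tau(1-\tau)\,d\tau=\frac k6\|y-x\|^3,\qquad y\in\Omega_0.\tag{7}$$

We need two lemmas. The first identifies the method.

**Lemma 3.1.** *If $z=x^+$ and $z^+$ are defined, then the step (1) from $x$ is defined and leads to $z^+$.*

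**Proof.** Let $L=L_F(x)$ and $u=z-x=-F'(x)^{-1}F(x)$. Then $F''(x)(u,\cdot)=-F'(x)L$, so

$$Q'(z)=F'(x)(I-L),\qquad Q(z)=\tfrac12F''(x)u^2=-\tfrac12F'(x)Lu.$$

Hence $I-L$ is invertible and $z^+=x+u+\frac12(I-L)^{-1}Lu$. This is (1), because $L$ commutes with $(I-L)^{-1}$. □

Applied to $p$, the same calculation shows that $\{t_n\}$ is the Super-Halley sequence of $p$ from $0$, which is the majorizing sequence of Ref. [8].

The second lemma compares a Newton step for $Q$ with one for $q$. We keep the notation $c,\alpha,s^+$ of Lemma 2.1.

**Lemma 3.2.** *Let $x\in\Omega_0$, $w\in X$ and $0\le t\le s<r$ satisfy*

$$\|x-x_0\|\le t,\qquad\|w-x\|\le s-t,\qquad\|Q(w)\|\le q(s).$$

*Then $w^+$ is defined and*

$$\|w^+-w\|\le s^+-s,\qquad\|Q(w^+)\|\le q(s^+).\tag{8}$$

*Moreover, every zero $y\in\Omega_0$ of $F$ satisfies*

$$\alpha\|y-w^+\|\le\frac c2\|y-w\|^2+\frac k6\|y-x\|^3.\tag{9}$$

**Proof.** By (ii) and (iii), $\|F''(\xi)\|\le b+k\|\xi-x_0\|$ on $\Omega_0$. Thus $\|F''(x)\|\le c$ and, integrating from $x_0$ to $x$,

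$$\|F'(x)-I\|\le bt+\frac k2t^2=1+p'(t).$$

It follows that $\|Q'(w)-I\|\le1+p'(t)+c(s-t)=1-\alpha<1$. By the Neumann series, $Q'(w)$ is invertible and $\|Q'(w)^{-1}\|\le1/\alpha$. Hence $\|w^+-w\|\le q(s)/\alpha=s^+-s$.

Expanding $Q$ about $w$ and using $Q(w)=Q'(w)(w-w^+)$, we get the identity

$$Q(y)=Q'(w)(y-w^+)+\tfrac12F''(x)(y-w)^2,\qquad y\in X.\tag{10}$$

At $y=w^+$ it gives $\|Q(w^+)\|\le\frac c2(s^+-s)^2=q(s^+)$. At a zero $y$ of $F$ we have $\|Q(y)\|\le\frac k6\|y-x\|^3$ by (7), and solving (10) for $y-w^+$ gives (9). □

Notice that $w$ and $w^+$ need not belong to $\Omega_0$, since only $Q$ is evaluated there. We can now prove Theorem 3.5 of Ref. [8], together with the error estimates of Lemmas 3.1 and 3.2 of that paper.

**Theorem 3.3.** *Under conditions* (i)–(iv) *the iterate $x_1$ is defined. Let $B=B(x_1,r_1-t_1)$, and suppose also that $\overline B\subseteq\Omega_0$. Then the following statements hold.*

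(a) *The sequence (1) is well defined, lies in $B$ for $n\ge1$, and converges to a zero $x^*\in\overline B$ of $F$. For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad e_n:=\|x^*-x_n\|\le r_1-t_n.\tag{11}$$

(b) *The point $x^*$ is the only zero of $F$ in $B(x_0,r_2)\cap\Omega_0$ if $r_1<r_2$, and in $\overline{B(x_0,r_2)}\cap\Omega_0$ if $r_1=r_2$.*

(c) *Let $\nu=3$ if $k>0$ and $\nu=4$ if $k=0$. For $n\ge0$,*

$$\frac{e_{n+1}}{r_1-t_{n+1}}\le\Big(\frac{e_n}{r_1-t_n}\Big)^{\nu},\qquad e_{n+1}\le\frac{e_n}3.\tag{12}$$

*In particular, the convergence is at least linear when $r_1=r_2$.*

(d) *If $r_1<r_2$, then, with $m=-p'(r_1)>0$ and $M=p''(r_1)$,*

$$e_{n+1}\le\frac k{6m}\,e_n^3+\Big(\frac M{2m}\Big)^3e_n^4,\qquad n\ge0.\tag{13}$$

*So in this case the order is at least three, and at least four if $k=0$.*

**Proof.** (a) We show by induction that

$$x_n\in\Omega_0,\qquad\|x_n-x_0\|\le t_n,\qquad\|F(x_n)\|\le p(t_n).\tag{14}$$

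For $n=0$ this follows from (iii). Suppose it holds up to $n$, and take $x=x_n$, $t=t_n$. Lemma 3.2 applies to $(w,s)=(x_n,t_n)$ and produces $z_n=x_n^+$. By (6) and (8), it applies again to $(w,s)=(z_n,s_n)$. By Lemma 3.1, $x_{n+1}$ is defined and equals $z_n^+$, and (8) gives

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|Q(x_{n+1})\|\le q(t_{n+1}).$$

For $n=0$, this shows that $x_1$ is defined under (i)–(iv) alone. Adding the bounds for the steps taken so far, we obtain $\|x_{n+1}-x_0\|\le t_{n+1}$ and $\|x_{n+1}-x_1\|\le t_{n+1}-t_1<r-t_1$. So $x_{n+1}\in B\subseteq\Omega_0$, and by (7) and (3),

$$\|F(x_{n+1})\|\le q(t_{n+1})+\frac k6(t_{n+1}-t_n)^3=p(t_{n+1}).$$

This completes the induction. Since $t_n\to r$, the sequence $\{x_n\}$ is Cauchy, and its limit $x^*\in\overline B\subseteq\Omega_0$ satisfies (11). Passing to the limit in (14) gives $F(x^*)=0$.

(b) and (c) Let $c_n=p''(t_n)$, and let $\alpha_n,\beta_n$ be the values of $\alpha$ in the two steps above. Take any zero $y\in\Omega_0$ with $\|y-x_0\|\le r$, and put $\theta_n=\|y-x_n\|/(r-t_n)$. If $\theta_n\le1$, comparison of (9) with (5) in each of the two steps gives

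$$\begin{aligned}
\alpha_n\|y-z_n\|&\le\theta_n^2\,\frac{c_n}2(r-t_n)^2+\theta_n^3\,\frac k6(r-t_n)^3\le\theta_n^2\,\alpha_n(r-s_n),\\
\beta_n\|y-x_{n+1}\|&\le\theta_n^4\,\frac{c_n}2(r-s_n)^2+\theta_n^3\,\frac k6(r-t_n)^3\le\theta_n^\nu\,\beta_n(r-t_{n+1}).
\end{aligned}$$

As $\theta_0\le1$, we get $\theta_{n+1}\le\theta_n^\nu\le\theta_n\le1$ for all $n$. Hence $x_n\to y$, and $y=x^*$. The choice $y=x^*$ is allowed by (11), and together with (6) it gives (12).

Now let $y\in\Omega_0$ be an arbitrary zero and $d=\|y-x_0\|$. From (7) with $x=x_0$ we obtain $d\le a+\frac b2d^2+\frac k6d^3$, that is, $p(d)\ge0$. So $d\notin(r_1,r_2)$. A zero in either region of (b) therefore has $d\le r_1$, and equals $x^*$.

(d) By (4), $\alpha_n,\beta_n\ge m$, and by (11), $c_n+ke_n\le M$. So (9) with $y=x^*$ gives, in the two steps,

$$m\|x^*-z_n\|\le\frac M2e_n^2,\qquad m\,e_{n+1}\le\frac M2\|x^*-z_n\|^2+\frac k6e_n^3.$$

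Substituting the first inequality in the second proves (13). □

**Note.** Table 1 shows what has replaced each part of the original argument. The result numbers in its middle column are those of Ref. [8].

Table 1. The two proofs compared

| Assertion | In Ref. [8] | Here |
|---|---|---|
| $t_n$ increases to $r_1$ | Derivative of the iteration function and Altman's bound (Lemmas 2.1, 2.2, Theorem 2.4) | (5) divided by (4) |
| Residual bound | Operator computation inside a five-part induction (Lemma 3.1) | (10) at $y=w^+$ |
| Error recursion | A second operator computation (Lemma 3.2) | (10) at a zero |
| Orders three and four | Gander's theorem, four derivatives of the iteration function, a closed formula for $t_n$ (Theorems 2.5, 2.6, Lemma 3.3) | $\alpha\ge m$ in (9) |
| Linear rate | Separate formulas for $k=0$ and $k>0$ (Lemmas 3.3, 3.4) | Already given by (6) |
| Uniqueness | Referred to Ref. [13] | Error recursion and the sign of $p$ |

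## 4. Examples

A particular equation may converge faster than Theorem 3.3 guarantees; an affine one is solved in a single step. The following two examples show that the orders in the theorem are exact for the method. In both we take $X=Y=\Omega_0=\mathbb R$, $x_0=0$ and $F=p$, where $p$ satisfies (iv). All the hypotheses hold, $x_n=t_n$, and $e_n=r-t_n>0$.

**Example 1.** Let $r_1<r_2$. Then $c_n\to M$, and $\alpha_n,\beta_n\to m$ by (4). Applying (5) to the first step gives $(r-s_n)/e_n^2\to M/(2m)$. Applying it to the second gives

$$\frac{e_{n+1}}{e_n^3}\to\frac k{6m}\quad\text{if }k>0,\qquad\frac{e_{n+1}}{e_n^4}\to\Big(\frac M{2m}\Big)^3=\frac1{(r_2-r_1)^3}\quad\text{if }k=0.$$

The order is exactly three or four, respectively, and the leading constant in (13) is attained in the limit. Since $p(r_2)=0$, the open ball in (b) cannot be replaced by its closure.

**Example 2.** Let $r_1=r_2$. The weight $m$ vanishes, so $r-s^+$ is a weighted mean of $(r-s)/2$ and $(r-t)/3$ alone. Hence $r-s_n\ge e_n/3$, and then

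$$\frac{e_n}6\le e_{n+1}\le\frac{e_n}3.$$

Thus nothing better than linear convergence can be guaranteed when $r_1=r_2$.
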